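# Release of Frozen Spacing Errors Under a Nonlinear CTH-Based Adaptive Cruise Controller: Self-Sustained Waves and a Newell-Type Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonlinear Constant Time Headway (CTH) controller of Theodosis, Samii and Bekiaris-Liberis switches off its spacing feedback at standstill and at the speed limit, where spacing errors therefore stay frozen. We ask how a long platoon moves once these errors are released. We consider a standing queue whose parameters and positive spacing errors vary arbitrarily in a compact set. We assume a concave speed gain, a monotone spacing feedback, and a gain condition that is automatic for identical vehicles with equal gaps. Once the leader moves, vehicle $n$ is released at an explicit time $T_n$, up to $O(n^{1/3})$. If the leader keeps moving, the whole trajectory of vehicle $n$ is within $O(n^{1/2})$ of Newell's car-following model with each vehicle held until its release time. Both orders are optimal. For identical vehicles with equal gaps, an arbitrarily small motion of the leader produces a wave whose limiting speed and amplitude are explicit and independent of that motion. At the speed limit, short gaps produce the mirror image of this wave, a phantom jam in a string-stable platoon. Lowering the spacing gain deepens this jam until the mean speed inside it tends to zero along the platoon.

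**Keywords:** Adaptive Cruise Control; Constant Time Headway; Traffic Waves; Front Propagation

## 1. Introduction

Adaptive Cruise Control (ACC) laws are commonly built on the CTH policy [2] and assessed through string stability [3]. The recent design [1] multiplies the spacing feedback by a gain that vanishes at zero speed and at the speed limit. This keeps all speeds admissible, excludes collisions, and yields $L^p$ string-stability estimates for every positive spacing gain.

It also creates two continua of equilibria, since a platoon at either extreme speed keeps whatever spacing errors it has. The estimates of [1] account for these errors by one additive term per vehicle. They do not describe the motion that follows when the leader leaves the extreme speed and the feedback comes back on. That motion is the subject of this paper.

Long platoons are usually described by the Lighthill–Whitham–Richards (LWR) model. For the CTH policy with a speed limit, this amounts to Newell's car-following model [4], [5]. Rigorous many-vehicle limits are known for first-order models [6], for monotone second-order models [7], and for first-order models with independent random vehicle types [8]. In these results the limit is a first-order equation determined by the steady motions. A macroscopic model that retains the gains of a linear ACC law is proposed in [9]. The limit obtained here is different: it contains release times that depend on the slope of the speed gain at its zero and on the order of the vehicles.

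Several ideas from elsewhere enter the analysis. The closed loop resembles the detonation models of Fickett [10] and Majda [11], with the spacing error as fuel. Detonation-like traffic waves were found in [12] for unstable second-order continuum models, and linear signal speeds of string-unstable car-following models were computed in [13]. Selection of a front speed by the linearization is reviewed in [14]. Passing to a time-integrated variable is a classical device for epidemic fronts [15].

The closest results to our release-time theorem concern branching processes and Fisher–KPP equations in slowly varying environments [16], [17], [18]. We borrow from them the optimization over monotone exponents and the corridor of width $n^{1/3}$. Under smoothness assumptions, [17] and [18] identify the coefficient of $n^{1/3}$. We obtain only the order, but the parameters may vary arbitrarily from one vehicle to the next.

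Under assumptions (A1)–(A3) of Section 2, our contributions are the following.

1. We give the release time of each vehicle of a heterogeneous queue, with the optimal error $O(n^{1/3})$.
2. We give its trajectory, with the optimal error $O(n^{1/2})$. The formula holds until the leader's kinematic wave arrives, and for all times if the leader keeps moving.
3. For identical or stationary ergodic vehicles and gaps, we obtain the speed and amplitude of the resulting wave. We also identify the fastest and slowest orderings of a given fleet.
4. We transfer these results to platoons at the speed limit with short gaps, where the wave is a phantom jam.

Section 2 fixes the setting. Sections 3, 4 and 5 treat release times, trajectories and waves, and Section 6 evaluates the formulas for the parameters of [1]. All proofs are collected in Section 7, and Section 8 concludes.

**Notation.**

∗ We write $x^+=\max\{x,0\}$. Empty sums equal $0$ and empty products equal $1$.

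∗ $\mathbb P$ and $\mathbb E$ denote probability and expectation. The platoon itself is deterministic, except in Theorem 4(b).

∗ $C$ and $c$ are positive constants that may change from line to line. They depend only on $\chi,\sigma,v_{\max},\mathcal K,\mu,\delta$ in (A1)–(A3), and never on $n$, $t$ or $\bar t$.

## 2. Boundary Equilibria of the Nonlinear CTH-Based Controller

Let $s_i$ and $v_i$ be the spacing and speed of vehicle $i\ge1$. The closed loop of [1] is

$$
\dot s_i=v_{i-1}-v_i,\qquad \dot v_i=\frac{v_{i-1}-v_i}{h_i}+\beta_i\chi(v_i)\sigma(H_i),\qquad H_i=s_i-r_i-h_iv_i. \tag{2.1}
$$

Here $h_i$ is the time headway, $\beta_i$ the spacing gain, and $r_i$ the standstill spacing, which exceeds the vehicle length $\ell_i$. The leader's speed $v_0$ is continuous with values in $[0,v_{\max}]$. No vehicle reacts to its followers, so we may take the string to be infinite. The spacing errors obey

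$$
\dot H_i=-h_i\beta_i\chi(v_i)\sigma(H_i). \tag{2.2}
$$

**(A1)** The function $\chi\in C^2([0,v_{\max}])$ is concave, zero at both endpoints, and positive between them. The function $\sigma\in C^1(\mathbb R)$ is non-decreasing, with $\sigma'(0)>0$ and $|\sigma(H)|\le|H|$.

From [1] we use only Theorem 2. It states that if $v_i(0)\in[0,v_{\max}]$ and $H_i(0)>\ell_i-r_i$ for all $i$, then the solution is global and collision-free, $v_i(t)\in[0,v_{\max}]$, and $H_i(t)$ lies between $0$ and $H_i(0)$.

Unless stated otherwise, the initial state is a standing queue with surplus gaps:

$$
v_i(0)=0,\qquad s_i(0)=r_i+d_i,\qquad d_i>0. \tag{2.3}
$$

This is an equilibrium as long as the leader stands still. Define

$$
X_i(t)=\int_0^{t^+}v_i(u)\,du,\qquad \tau_n=\sum_{i=1}^n h_i,\qquad D_n=\sum_{i=1}^n d_i .
$$

Thus $X_i$ is the distance travelled, and $\tau_n$ is the time at which the leader's kinematic wave reaches vehicle $n$.

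The linearization of (2.1) at (2.3) is $h_i\dot v_i=v_{i-1}-(1-a_i)v_i$, where

$$
a_i=h_i\beta_i\chi'(0)\sigma(d_i)>0 .
$$

Define $\gamma_i>1$ and $\lambda_i^*>0$ by

$$
\gamma_i\ln\gamma_i-\gamma_i+1=a_i,\qquad \lambda_i^*=\frac{\gamma_i\ln\gamma_i}{h_i}, \tag{2.4}
$$

and put $\lambda_-=\inf_i\lambda_i^*$ and $\lambda_+=\sup_i\lambda_i^*$.

**(A2)** The triples $(h_i,\beta_i,d_i)$ lie in a compact set $\mathcal K\subset(0,\infty)^3$, and $1-a_i+h_i\lambda_-\ge\mu$ for some $\mu>0$ and all $i$.

**(A3)** There are $\delta>0$ and $\bar t\in[0,\infty]$ such that $X_0(t+1)-X_0(t)\ge\delta$ for all finite $t\in[0,\bar t]$.

**Remark 1.** Assumption (A1) covers the choices $\chi(v)=4v(v_{\max}-v)/v_{\max}^2$ and $\sigma(H)=\tilde H\tanh(H/\tilde H)$ of [1]. The inequality in (A2) holds if all $a_i\le1$. It also holds if all triples are equal, because $1-a_i+h_i\lambda_i^*=\gamma_i$. With $\bar t=0$, assumption (A3) asks only that the leader move during the first unit of time, however little.

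## 3. Release Times

For $\lambda>0$ let

$$
\phi_i(\lambda)=\frac{\ln(1-a_i+h_i\lambda)}{\lambda},
$$

with the value $-\infty$ if the argument of the logarithm is not positive. This is the delay with which linearized vehicle $i$ reproduces the signal $e^{\lambda t}$. Set $T_0=0$ and

$$
T_n=\max\Big\{\sum_{i=1}^n\phi_i(\lambda_i):\ \lambda_1\ge\lambda_2\ge\dots\ge\lambda_n>0\Big\}. \tag{3.1}
$$

Lemma 1 below shows that the maximum is attained and that $0<T_n<\tau_n$.

**Theorem 1.** *Under (A1)–(A3), the solution of (2.1), (2.3) satisfies, for every $n\ge1$,*

$$
v_n(t)\le v_{\max}e^{-\lambda_-(T_n-t)}\qquad\text{for }0\le t\le T_n, \tag{3.2}
$$

$$
X_n(t)\ge c\quad\text{and}\quad H_n(t)\le d_n-c\qquad\text{for }t\ge T_n+Cn^{1/3}. \tag{3.3}
$$

We call $T_n$ the *release time* of vehicle $n$. Well before this time the vehicle is exponentially close to rest. Within $Cn^{1/3}$ after it, the vehicle has used up a definite part of its spacing error. The leader's manoeuvre does not appear in (3.1).

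## 4. Trajectories of a Long Platoon

Define $\xi_0=X_0$ and, for $t\in\mathbb R$,

$$
\xi_i(t)=\min\big\{v_{\max}(t-T_i)^+,\ \xi_{i-1}(t-h_i)+d_i\big\}. \tag{4.1}
$$

With all $T_i$ replaced by zero, (4.1) is Newell's model [4], [5] written for displacements. The times $T_i$ act as one traffic light for each vehicle. Unrolling the recursion gives

$$
\xi_n(t)=\min\Big\{X_0(t-\tau_n)+D_n,\ \min_{1\le j\le n}\big[v_{\max}(t-\tau_n+\tau_j-T_j)^++D_n-D_j\big]\Big\}. \tag{4.2}
$$

The following theorem is our main result.

**Theorem 2.** *Under (A1)–(A3), the solution of (2.1), (2.3) satisfies*

$$
|X_n(t)-\xi_n(t)|\le C\sqrt n \tag{4.3}
$$

*for all $n\ge1$ and $0\le t\le\tau_n+\bar t$. If $\xi_n(\tau_n)=D_n$, then (4.3) holds for all $t\ge0$, whatever the value of $\bar t$.*

On the traffic scale, times and distances are of order $n$, so the relative error is $O(n^{-1/2})$. No averaging hypothesis is made on the vehicles.

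The release times disappear if the platoon is already moving, however slowly.

**Proposition 1.** *Assume (A1). Replace (2.3) by $v_i(0)\in[\delta,v_{\max}]$ and $H_i(0)\ge0$, and let $v_0(t)\ge\delta>0$ for all $t\ge0$. Put $d_i=s_i(0)-r_i$ and suppose that $(h_i,\beta_i,d_i)\in\mathcal K$. Then (4.3) holds for all $t\ge0$, with all $T_i$ in (4.1) replaced by zero.*

The next proposition shows that neither exponent in Theorems 1 and 2 can be lowered.

**Proposition 2.** *Assume (A1).*

*(a) There is a compact set $\mathcal K$ with the following property. For every sufficiently large cube $n$, some queue with triples in $\mathcal K$ and all $a_i\le1$ satisfies (3.2) with $T_n+cn^{1/3}$ in place of $T_n$, for every leader.*

*(b) Suppose that all triples equal $(h,\beta,d)$, that $d\le v_{\max}h(1-1/\gamma)$, and that the leader travels a finite total distance. Then $\xi_n(\tau_n)-X_n(\tau_n)\ge c\sqrt n$ for all sufficiently large $n$.*

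## 5. Self-Sustained Waves

**Theorem 3.** *Assume (A1) and (A3), and let all triples equal $(h,\beta,d)$. Then $T_n=nh/\gamma$, and*

$$
\big|X_n(t)-V(t-T_n)^+\big|\le C\sqrt n\quad\text{for }0\le t\le nh,\qquad V=\min\Big\{v_{\max},\ \frac{\gamma}{\gamma-1}\,\frac dh\Big\}. \tag{5.1}
$$

*If $V<v_{\max}$, then for all $t\ge nh$ and all sufficiently large $n$,*

$$
|X_n(t)-nd-X_0(t-nh)|\le C\sqrt n,\qquad H_n(t)\le e^{-cn^{2/3}}. \tag{5.2}
$$

Thus a front runs through the queue at $\gamma/h$ vehicles per unit time, ahead of the kinematic wave. Between the two, vehicle $n$ drives at mean speed $V+O(n^{-1/2})$ for a time proportional to $n$. This happens even if the leader advances by a millimetre and stops.

Newell's model predicts instead the speed $\min\{v_{\max},d/h\}$ from time zero. At $t=T_n$ it is wrong by a distance of order $n$.

For mixed fleets, the order of the vehicles matters.

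**Theorem 4.** *Assume (A1)–(A3).*

*(a) For every ordering of the first $n$ triples,*

$$
\max_{\lambda>0}\sum_{i=1}^n\phi_i(\lambda)\ \le\ T_n\ \le\ \sum_{i=1}^n\frac{h_i}{\gamma_i}. \tag{5.3}
$$

*The lower bound is attained when $\lambda_i^*$ is non-decreasing in $i$, and the upper bound when it is non-increasing. The bounds coincide only if $\lambda_1^*=\dots=\lambda_n^*$.*

*(b) Let the triples form a stationary ergodic sequence satisfying (A2) almost surely, and put*

$$
\theta=\max_{\lambda_-\le\lambda\le\lambda_+}\mathbb E\phi_1(\lambda),\qquad V=\min\Big\{v_{\max},\ \frac{\mathbb E d_1}{\mathbb E h_1-\theta}\Big\}.
$$

*Then $\theta<\mathbb E h_1$ and, almost surely, $T_n/n\to\theta$ and $\sup_{0\le t\le\tau_n}|X_n(t)-V(t-\theta n)^+|=o(n)$.*

**Remark 2.** A vehicle can be released long before vehicles far ahead of it. Take $m$ vehicles of type I followed by $k=\lfloor\varepsilon m\rfloor$ of type II, with equal headways and $\gamma_{\rm I}\ln\gamma_{\rm I}<a_{\rm II}\le1$. By Theorem 4(a), $T_{m+k}=\max_\lambda(m\phi_{\rm I}+k\phi_{\rm II})$. The function $\phi_{\rm II}$ is negative near the unique maximizer of $\phi_{\rm I}$. For small fixed $\varepsilon$, it follows that $T_m-T_{m+k}$ is positive and of order $m$.

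The other family of equilibria is handled by symmetry.

**Corollary 1.** *Let $v_i(0)=v_{\max}$ and $H_i(0)=-d_i$, with $0<d_i<r_i-\ell_i$. Redefine*

$$
a_i=h_i\beta_i|\chi'(v_{\max})\sigma(-d_i)|,\qquad X_i(t)=\int_0^{t^+}(v_{\max}-v_i(u))\,du .
$$

*If (A1)–(A3) hold with these definitions, then Theorems 1–4 hold with $v_{\max}-v_i$ and $-H_i$ in place of $v_i$ and $H_i$. In particular, for equal triples the mean speed of vehicle $n$ over $[nh/\gamma,nh]$ is $v_{\max}-V+O(n^{-1/2})$. It tends to zero if and only if*

$$
\gamma\,(hv_{\max}-d)\le hv_{\max}. \tag{5.4}
$$

**Remark 3.** As $\beta$ decreases to $0$, $\gamma$ decreases to $1$. A gentler spacing feedback therefore deepens the jam, and (5.4) holds for all small $\beta$, however small the fixed deficit $d$ is. This is consistent with the string-stability theorem of [1], whose estimates allow an additive contribution from every vehicle's initial error.

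## 6. Numerical Example

We evaluate Corollary 1 for the parameters of [1, Section 6.1], in SI units. These are $h=0.8$, $\beta=0.3125$, $v_{\max}=20$, $\tilde H=10$, $r=10$ and $\ell=4.5$, with $\chi$ and $\sigma$ as in Remark 1. The nominal spacing at the speed limit is $26$ m, and $a=\tfrac12\tanh(d/10)$. The entries below are limits as $n\to\infty$, computed from (2.4) and (5.1), and are not simulation results.

| Deficit $d$ (m) | $a$ | $\gamma$ | $d/h$ (m/s) | Speed drop $V$ (m/s) |
|---|---|---|---|---|
| 0.5 | 0.025 | 1.232 | 0.63 | 3.3 |
| 1 | 0.050 | 1.332 | 1.25 | 5.0 |
| 2 | 0.099 | 1.476 | 2.50 | 7.8 |
| 5 | 0.231 | 1.753 | 6.25 | 14.5 |

If every gap is one metre short, a touch of the leader's brake costs distant followers a quarter of their speed. For $d=5$, condition (5.4) holds once $\beta\le0.122$.

## 7. Proofs

For $t<0$ we set $v_i=0$ and $H_i=d_i$. Let $b_i=d_i-H_i$ be the released part of the error. By (2.2), $b_i$ is non-decreasing, with $0\le b_i\le d_i$. Each $X_i$ is non-decreasing and $v_{\max}$-Lipschitz, and $|\dot v_i|\le C$ for $i\ge1$ and $t>0$. The definition of $H_i$ reads

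$$
h_iv_i=X_{i-1}-X_i+b_i. \tag{7.1}
$$

By (A1), $\chi(v)\le\chi'(0)v$ and $\sigma(H_i)\le\sigma(d_i)$. Hence

$$
b_i\le a_iX_i,\qquad h_i\dot v_i\le v_{i-1}-(1-a_i)v_i. \tag{7.2}
$$

The numbers $a_i$ and $\lambda_i^*$ lie in compact subsets of $(0,\infty)$. We write $\underline a=\inf_i a_i$.

**Lemma 1.** *The function $\phi_i$ strictly increases up to $\lambda_i^*$ where it is finite, strictly decreases afterwards, and has maximum $h_i/\gamma_i$. Moreover, $0<T_n<\tau_n$ and $|T_n-T_{n-1}|\le C$. Problem (3.1) has a maximizer in $[\lambda_-,\lambda_+]^n$. For this maximizer, the numbers*

$$
\nu_i=\frac{h_i}{1-a_i+h_i\lambda_i},\qquad e_i=\lambda_i\nu_i-\ln(1-a_i+h_i\lambda_i)
$$

*satisfy*

$$
\sum_{i=j+1}^n e_i\ge0\quad(0\le j\le n),\qquad \sum_{i=1}^n\nu_i=T_n. \tag{7.3}
$$

**Proof.** Regard $\nu_i$ and $e_i$ as functions of $\lambda$. Then $\phi_i'=e_i/\lambda^2$ and $e_i'=-\lambda\nu_i^2<0$. Since $1-a_i+h_i\lambda_i^*=\gamma_i$, we have $e_i(\lambda_i^*)=0$ and $\phi_i(\lambda_i^*)=h_i/\gamma_i$. This proves the first claim and $T_n<\tau_n$. A large constant sequence shows that $T_n>0$.

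Projecting each $\lambda_i$ onto $[\lambda_-,\lambda_+]$ preserves the order and does not decrease any term of (3.1). On this interval the $\phi_i$ are smooth and uniformly bounded, by (A2). So a maximizer exists there. Deleting the last entry of a maximizer, or appending $\lambda_-$ to it, gives $|T_n-T_{n-1}|\le C$.

In the variables $p_i=1/\lambda_i$, the constraint is $p_1\le\dots\le p_n$ and the partial derivatives of the objective are $-e_i$. Adding a small positive number to $p_{j+1},\dots,p_n$ is admissible, which gives the inequalities in (7.3). Multiplying all $p_i$ by a factor near $1$ is also admissible, so $\sum p_ie_i=0$. As $p_ie_i=\nu_i-\phi_i(\lambda_i)$, this is the equality in (7.3). ∎

The next lemma contains a crude form of Mogul'skii's small-deviation estimate [19].

**Lemma 2.** *Let $\zeta_1,\dots,\zeta_n$ be independent, each an exponential random variable minus its mean. Their sum is positive with probability at least $1/36$, and negative with probability at least $1/36$. If their variances are at most $C$, then for some $w\le Cn^{1/3}$,*

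$$
\mathbb P\Big(\max_{j\le n}|\zeta_1+\dots+\zeta_j|\le w\Big)\ge 72^{-n^{1/3}-1}.
$$

**Proof.** Let $B$ be the sum and $s^2$ its variance. Then $\mathbb EB^4=3s^4+6\sum(\mathbb E\zeta_i^2)^2\le9s^4$. Hölder's inequality $s^2\le(\mathbb E|B|)^{2/3}(\mathbb EB^4)^{1/3}$ gives $\mathbb E(\pm B)^+=\frac12\mathbb E|B|\ge s/6$. The Cauchy–Schwarz inequality now gives the first claim.

Split the indices into at most $n^{1/3}+1$ blocks of length at most $\lceil n^{2/3}\rceil$. Let $w$ be $18$ times the largest standard deviation of a block sum. By Kolmogorov's inequality, the partial sums within one block leave $[-w/2,w/2]$ with probability at most $1/81$.

Require in each block that they do not, and that the block sum have sign opposite to the sum over the earlier blocks (either sign if that sum is zero). Each requirement has conditional probability at least $1/36-1/81>1/72$. Together they keep the walk in $[-w/2,w/2]$ at the ends of blocks, and in $[-w,w]$ throughout. ∎

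**Lemma 3.** *There are constants $K>0$ and $\eta_0\in(0,1]$, with $K\sqrt{\eta_0}\le\underline a/2$, such that*

$$
b_i(t)\ge(a_i-K\sqrt\eta)\min\{X_i(t),\eta\}
$$

*for all $i\ge1$, $t\in\mathbb R$ and $0<\eta\le\eta_0$.*

**Proof.** Since $v_i(0)=0$ and $\dot v_i\le C$, we have $v_i^2\le CX_i$. So, as long as $X_i\le\eta$, we have $v_i\le C\sqrt\eta$ and, by (7.2), $b_i\le C\eta$. Therefore $\chi(v_i)\ge(\chi'(0)-C\sqrt\eta)v_i$ and $\sigma(H_i)\ge\sigma(d_i)-C\eta$. For small $\eta_0$, (2.2) then gives $\dot b_i\ge(a_i-K\sqrt\eta)v_i$. Integrate this inequality, and use the monotonicity of $b_i$ once $X_i$ exceeds $\eta$. ∎

**Proof of Theorem 1.** Let $(\lambda_i)$ be the maximizer of Lemma 1.

*Step 1: the upper bound.* Put $t_i=\sum_{k\le i}\phi_k(\lambda_k)$ and $\lambda_0=\lambda_1$. We claim that

$$
v_i(t)\le v_{\max}\min\{1,e^{\lambda_i(t-t_i)}\}\qquad(t\in\mathbb R).
$$

This is clear for $i=0$. If it holds for $i-1$, then $v_{i-1}(t)\le v_{\max}e^{\lambda_i(t-t_{i-1})}$, because $\lambda_i\le\lambda_{i-1}$. By (7.2),

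$$
v_i(t)\le\frac1{h_i}\int_0^\infty e^{-(1-a_i)z/h_i}v_{i-1}(t-z)\,dz\le\frac{v_{\max}e^{\lambda_i(t-t_{i-1})}}{1-a_i+h_i\lambda_i}=v_{\max}e^{\lambda_i(t-t_i)}. \tag{7.4}
$$

Since also $v_i\le v_{\max}$, the claim follows. The case $i=n$ gives (3.2).

*Step 2: a lower bound along random paths.* Fix $\eta\le\eta_0$ and numbers $\alpha_i\le a_i-K\sqrt\eta$. Put

$$
U_i=\min\{X_i/\eta,1\},\qquad k_i(z)=h_i^{-1}e^{-(1-\alpha_i)z/h_i}.
$$

If $X_i(t)<\eta$, then (7.1) and Lemma 3 give $h_i\dot X_i\ge X_{i-1}-(1-\alpha_i)X_i$ up to time $t$. Hence, in all cases,

$$
U_i(t)\ge\min\Big\{1,\int_0^\infty k_i(z)U_{i-1}(t-z)\,dz\Big\}.
$$

Let $Z_i$ be independent exponential variables with densities $q_i$, and let $W_i=k_i(Z_i)/q_i(Z_i)$. The integral equals $\mathbb E[W_iU_{i-1}(t-Z_i)]$. Write $\Pi_j=W_{j+1}\cdots W_n$. Iterating, with Jensen's inequality for the concave function $\min\{1,\cdot\}$, we obtain for $0\le m<n$

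$$
U_n(t)\ge\mathbb E\min\big\{\Pi_n,\dots,\Pi_{m+1},\ \Pi_mU_m(t-Z_{m+1}-\dots-Z_n)\big\}. \tag{7.5}
$$

By (A3), $U_0(t)\ge\min\{1,\delta\}$ for $t\ge1$.

*Step 3: a small displacement arrives on time.* Take $m=0$, $\eta=\eta_0n^{-2}$, and $\alpha_i=a_i-\kappa$ with $\kappa=K\sqrt\eta\le C/n$. Let $Z_i$ have mean $\nu_i$, which is bounded by (A2). Then

$$
\ln W_i=e_i+\lambda_i(Z_i-\nu_i)-\kappa Z_i/h_i. \tag{7.6}
$$

Let $M_j=\sum_{i=j+1}^n\lambda_i(Z_i-\nu_i)$. By Lemma 2, the event $G=\{\max_j|M_j|\le w\}$ has probability at least $e^{-Cn^{1/3}}$, with $w\le Cn^{1/3}$. The numbers $p_i=1/\lambda_i$ are non-decreasing. So on $G$, (7.3) and summation by parts give

$$
\sum_{i=1}^nZ_i-T_n=p_1M_0+\sum_{i=1}^{n-1}(p_{i+1}-p_i)M_i\le w/\lambda_- .
$$

In particular $\kappa\sum Z_i/h_i\le C$ on $G$. By (7.3) and (7.6), $\Pi_j\ge e^{-w-C}$ on $G$ for every $j$. Applying (7.5) at $t=T_n+w/\lambda_-+1$ and using $X_n\ge\eta U_n$, we find a constant $C_1$ such that

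$$
X_n(T_n+C_1n^{1/3})\ge e^{-C_1n^{1/3}}\qquad\text{for all }n\ge1. \tag{7.7}
$$

*Step 4: amplification.* Now take $\eta=\eta_0$ and $\alpha_i=\alpha:=\min\{\underline a,1\}/2$. Let $Z_i$ have mean $h_i/(1-\alpha)$. Then $W_i$ is the constant $\rho=1/(1-\alpha)>1$. Put

$$
m=\big(n-\lceil C_1n^{1/3}/\ln\rho\rceil\big)^+,\qquad t'=T_m+C_1n^{1/3}+1 .
$$

We have $\rho^{n-m}U_m(t')\ge\min\{1,\delta\}$, by (7.7) if $m\ge1$ and by (A3) if $m=0$. By Markov's inequality, $Z_{m+1}+\dots+Z_n\le Cn^{1/3}$ with probability at least $1/2$. Hence (7.5) gives $U_n(t'+Cn^{1/3})\ge c$.

By Lemma 1, $T_m\le T_n+Cn^{1/3}$. Since $X_n\ge\eta_0U_n$ and $b_n\ge\alpha\eta_0U_n$, estimate (3.3) follows. ∎

To prove Theorem 2 we must show that a released vehicle does not freeze again at low speed. Let $Y_i$ be independent exponential variables with means $h_i$, and let $S_{j,k}=Y_{j+1}+\dots+Y_k$. Variation of constants in (7.1) gives

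$$
X_i(t)=\mathbb E\big[X_{i-1}(t-Y_i)+b_i(t-Y_i)\big], \tag{7.8}
$$

and therefore

$$
X_j(t)=\mathbb E\Big[X_0(t-S_{0,j})+\sum_{k=1}^jb_k(t-S_{k-1,j})\Big]. \tag{7.9}
$$

Every term inside this expectation is non-decreasing in $t$.

**Lemma 4.** *For each $n$ there is $\omega\in[1,Cn^{1/3}]$ such that $X_j(t+3\omega)-X_j(t)\ge c$ whenever $1\le j\le n$ and $T_j\le t\le\tau_j+\bar t$.*

**Proof.** Take $\omega=C_2n^{1/3}$ with $C_2$ large. By (7.2) and (3.2), $b_k(T_k-\omega)\le Ce^{-\lambda_-\omega}$. Together with (3.3), this gives

$$
b_k(T_k+\omega)-b_k(T_k-\omega)\ge c\qquad(1\le k\le n). \tag{7.10}
$$

Put $R_k=T_k+S_{k-1,j}$ for $1\le k\le j$, and $R_{j+1}=T_j$. By Lemma 1, $R_k-R_{k+1}\le C+Y_k$. For large $C_2$, a union bound shows that all these differences are at most $\omega$ with probability at least $1-1/72$. By Lemma 2, $S_{0,j}\ge\tau_j$ with probability at least $1/36$. Both events therefore hold with probability at least $1/72$. It suffices to show that, when they do, some term of (7.9) increases by at least $c$ between $t$ and $t+3\omega$.

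*Case 1: $S_{0,j}\ge t+\omega$.* Then $R_1\ge t+\omega$, whereas $R_{j+1}\le t$. The largest $k$ with $R_k\ge t+\omega$ satisfies $k\le j$ and $R_k\le t+2\omega$. Thus $t-S_{k-1,j}\le T_k-\omega$ and $t+3\omega-S_{k-1,j}\ge T_k+\omega$, and (7.10) applies.

*Case 2: $S_{0,j}<t+\omega$.* Then $u=(t-S_{0,j})^+$ lies in $[0,\bar t]$, and $[u,u+1]\subset[t-S_{0,j},\,t+3\omega-S_{0,j}]$. By (A3), the leader's term increases by at least $\delta$. ∎

The last lemma says that a released vehicle which still holds part of its error has been driving at almost full speed.

**Lemma 5.** *For $1\le j\le n$ and $t\le\tau_j+\bar t$,*

$$
X_j(t)\ge v_{\max}(t-T_j)^+-Cn^{1/3}\Big(1+\ln\frac{d_j}{H_j(t)}\Big).
$$

**Proof.** We may assume $t>T_j$. Let $\Theta=\int_0^t\chi(v_j(u))\,du$. Since $\sigma(H)\ge cH$ on $[0,d_j]$, equation (2.2) gives $\Theta\le C\ln(d_j/H_j(t))$. By concavity, $\chi(v)\ge c\min\{v,v_{\max}-v\}$.

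Split $[T_j,t]$ into windows of length $3\omega$ and one shorter remainder. Call a window *slow* if $v_j<v_{\max}/2$ somewhere in it. Each slow window contributes at least $c$ to $\Theta$, for one of two reasons:

- If $v_j\le3v_{\max}/4$ throughout the window, then $\chi(v_j)\ge cv_j$ there, and Lemma 4 applies.
- Otherwise $v_j$ crosses $[v_{\max}/2,3v_{\max}/4]$. This takes a time at least $c$, during which $\chi(v_j)\ge c$.

So there are at most $C\Theta$ slow windows. In the other windows, $v_{\max}-v_j\le C\chi(v_j)$. Hence

$$
\int_{T_j}^t(v_{\max}-v_j(u))\,du\le3\omega v_{\max}(1+C\Theta)+C\Theta,
$$

which proves the lemma. ∎

**Proof of Theorem 2.** Fix $n$ and $t$. For $0\le j\le n$, put

$$
u_j=t-S_{j,n},\qquad \bar u_j=t-\tau_n+\tau_j,\qquad \Delta=\max_j|u_j-\bar u_j| .
$$

Doob's inequality gives $\mathbb E\Delta\le C\sqrt n$. By (7.8),

$$
N_j=X_j(u_j)+\sum_{i=j+1}^nb_i(u_{i-1})
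$$

is a martingale as $j$ decreases from $n$ to $0$, with $Y_{j+1},\dots,Y_n$ known at stage $j$. It starts at $N_n=X_n(t)$.

*Upper bound.* For each fixed $j$,

$$
X_n(t)=\mathbb EN_j\le X_j(\bar u_j)+v_{\max}\mathbb E\Delta+D_n-D_j .
$$

For $j\ge1$, estimate (3.2) gives $X_j(u)\le v_{\max}(u-T_j)^++C$. Minimizing over $j$ and using (4.2), we get $X_n(t)\le\xi_n(t)+C\sqrt n$ for all $t$.

*Lower bound.* Let $t\le\tau_n+\bar t$. Let $k$ be the largest index in $\{1,\dots,n\}$ with $H_k(u_{k-1})\ge1/n$, and put $J=k-1$. If there is no such index, put $J=0$. Then $J$ is a bounded stopping time, so $X_n(t)=\mathbb EN_J$.

If there is no such index, then $b_i(u_{i-1})\ge d_i-1/n$ for all $i$, and

$$
N_J\ge X_0(\bar u_0)-v_{\max}\Delta+D_n-1 .
$$

Otherwise the same bound on $b_i$ holds for $i>k$. Since $v_k\ge0$, equation (7.1) gives $X_{k-1}+b_k\ge X_k$. Therefore

$$
N_J\ge X_k(u_{k-1})+D_n-D_k-1 .
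$$

Let $u=\min\{u_{k-1},\bar u_k\}$. Then $u\le\tau_k+\bar t$, $H_k(u)\ge1/n$, and $u\ge\bar u_k-h_k-\Delta$. By Lemma 5,

$$
X_k(u_{k-1})\ge X_k(u)\ge v_{\max}(\bar u_k-T_k)^+-v_{\max}\Delta-Cn^{1/3}\ln(2n).
$$

In both cases, (4.2) shows that $N_J\ge\xi_n(t)-v_{\max}\Delta-Cn^{1/3}\ln(2n)$. Taking expectations proves (4.3).

Finally, suppose that $\xi_n(\tau_n)=D_n$ and let $t\ge\tau_n$. By (7.9) and the bound just proved at time $\tau_n$,

$$
X_n(t)\ge X_n(\tau_n)+\mathbb E\big[X_0(t-S_{0,n})-X_0(\tau_n-S_{0,n})\big]\ge D_n+X_0(t-\tau_n)-C\sqrt n .
$$

By (4.2), the right-hand side is at least $\xi_n(t)-C\sqrt n$. ∎

**Proof of Proposition 1.** Since $H_i\ge0$, we have $h_i\dot v_i\ge v_{i-1}-v_i$. By induction, $v_i(t)\ge\delta$ for all $i$ and $t\ge0$. Keep the extensions to negative times made above. The function $b_i$ now jumps at $t=0$, but it is still non-decreasing with values in $[0,d_i]$, and (7.1) and (7.8) remain valid.

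With $T_j=0$ and $\bar t=\infty$, both the conclusion of Lemma 4 and the bound $X_j(u)\le v_{\max}u^+$ are immediate. These are the only facts about release times used in Lemma 5 and in the two bounds of Theorem 2. Those proofs therefore apply unchanged, Lemma 5 being needed only where $H_j(t)>0$. ∎

**Proof of Theorem 3.** By Lemma 1, the constant sequence $\lambda^*$ is optimal in (3.1), so $T_j=jh/\gamma$. Put $g=h(1-1/\gamma)$ and $u=t-T_n$, so that $V=\min\{v_{\max},d/g\}$. For $t\le nh$, formula (4.2) becomes

$$
\xi_n(t)=\min_{0\le k\le n}\big[v_{\max}(u-kg)^++kd\big].
$$

Every term is at least $Vu^+$. One of the choices $k=0$ and $k=\lceil u^+/g\rceil$ gives at most $Vu^++d$. So Theorem 2 yields (5.1).

If $d/g\le v_{\max}$, the same lower bound and the choice $k=n$ show that $\xi_n(nh)=nd$. For $t\ge nh$, the leader's term in (4.2) then remains the smallest, because the others increase at rate $v_{\max}$. The last part of Theorem 2 gives the first estimate in (5.2).

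If $V<v_{\max}$, comparing Lemma 5 with (5.1) at $t=nh$ gives

$$
(v_{\max}-V)gn\le C\sqrt n+Cn^{1/3}\ln\big(d/H_n(nh)\big).
$$

Since $H_n$ is non-increasing, the second estimate follows. ∎

**Proof of Proposition 2.** (a) Take $h_i=d_i=1$. By varying $\beta_i$ in a fixed compact interval, we can give $\lambda_i^*$ any value in $[1/2,1]$. Then $a_i=\lambda_i^*-\gamma_i+1<1$.

Let $n=k^3$ and $\lambda^{(l)}=1-l/(2k)$. For $l=0,\dots,k-1$, give vehicles $lk^2+1,\dots,(l+1)k^2$ the value $\lambda_i^*=\lambda^{(l)}$. Give all later vehicles the value $1/2$. The sequence $\lambda_i^*$ is admissible in (3.1), so $T_j=\sum_{i\le j}1/\gamma_i$. We claim that, for a small constant $\varepsilon\in(0,1/2]$ and all large $k$,

$$
v_{lk^2}(t)\le v_{\max}\min\big\{1,\ \exp\big(\lambda^{(l)}(t-T_{lk^2}-l\varepsilon)\big)\big\},\qquad l=0,\dots,k. \tag{7.11}
$$

The case $l=0$ is trivial, and the case $l=k$ is the assertion.

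Assume (7.11) for some $l<k$. Write $\lambda=\lambda^{(l)}$, $\lambda'=\lambda^{(l+1)}$ and $u=t-T_{(l+1)k^2}-l\varepsilon$. In this block, the first inequality of (7.4) reads $v_i(t)\le\mathbb E[e^{\lambda(Z-1/\gamma)}v_{i-1}(t-Z)]$, where $Z$ is exponential with mean $1/\gamma$. Let $B$ be a sum of $k^2$ independent copies of $Z-1/\gamma$. Iterating through the block and using (7.11), we get

$$
v_{(l+1)k^2}(t)\le v_{\max}\,\mathbb E\min\{e^{\lambda B},e^{\lambda u}\}.
$$

By the central limit theorem, $\mathbb P(B\le-k-1)\ge c$ for large $k$, uniformly in $l$. There are three ranges of $u$:

- If $-k\le u\le\varepsilon$, the expectation is at most $(1-c)e^{\lambda u}$. For small $\varepsilon$, this is at most $e^{\lambda(u-\varepsilon)}\le e^{\lambda'(u-\varepsilon)}$.
- If $u\le-k$, it is at most $e^{\lambda u}\le e^{\lambda'u-1/2}\le e^{\lambda'(u-\varepsilon)}$.
- If $u\ge\varepsilon$, the speed limit gives the required bound.

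This proves (7.11) for $l+1$.

(b) The proof of Theorem 3 shows that $\xi_n(nh)=nd$. Since $b_k$ vanishes at negative times, (7.9) gives

$$
nd-X_n(nh)\ge d\sum_{k=1}^n\mathbb P(S_{k-1,n}>nh)-\sup_tX_0(t).
$$

By the central limit theorem, the probabilities with $k\le\sqrt n$ are all at least $c$ for large $n$. ∎

**Proof of Theorem 4.** (a) Constant sequences give the lower bound in (5.3), and termwise maximization gives the upper bound. If $\lambda_i^*$ is non-increasing, the termwise maximizer is admissible.

Suppose that $\lambda_i^*$ is non-decreasing, and let $(\lambda_i)$ be admissible. Let $I_i$ be the closed interval with endpoints $\lambda_i$ and $\lambda_i^*$. For $i<j$ we have $\lambda_i^*\le\lambda_j^*$ and $\lambda_j\le\lambda_i$, so $I_i$ meets $I_j$. Hence all the intervals share a point $\lambda$. By Lemma 1, replacing every $\lambda_i$ by $\lambda$ does not decrease any term. The last claim holds because each $\phi_i$ has a unique maximizer.

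(b) By ergodicity, $\lambda_\pm$ are almost surely constant. By Lemma 1, $\theta\le\mathbb E(h_1/\gamma_1)<\mathbb Eh_1$. The ergodic theorem and (5.3) give $\liminf T_n/n\ge\theta$.

For the reverse bound, round the maximizer of Lemma 1 down to a finite grid of mesh $\varepsilon$ in $[\lambda_-,\lambda_+]$. This changes the objective by at most $C\varepsilon n$. The rounded sequence is monotone, so it is constant on a number of index intervals bounded independently of $n$. For each grid point $\lambda$, the ergodic theorem gives

$$
\max_{j\le n}\Big|\sum_{i\le j}\big(\phi_i(\lambda)-\mathbb E\phi_1(\lambda)\big)\Big|=o(n).
$$

Hence $\limsup T_n/n\le\theta+C\varepsilon$, and $T_n/n\to\theta$.

We may now replace $\tau_j$, $D_j$ and $T_j$ in (4.2) by $j\,\mathbb Eh_1$, $j\,\mathbb Ed_1$ and $j\theta$, with error $o(n)$ uniformly in $j\le n$. Theorem 2 and the minimization in the proof of Theorem 3, with $g=\mathbb Eh_1-\theta$, give the result. ∎

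**Proof of Corollary 1.** The variables $v_{\max}-v_i$ and $-H_i$ satisfy the speed equation in (2.1) and equation (2.2), with $\chi(v_{\max}-\cdot)$ and $-\sigma(-\,\cdot)$ in place of $\chi$ and $\sigma$. These functions satisfy (A1), and the new initial state has the form (2.3). So Theorems 1–4 apply. The mean speed follows from (5.1), and (5.4) is a rearrangement of $V=v_{\max}$. ∎

## 8. Conclusions

The gain that enforces the speed bounds in the controller of [1] also stores spacing errors, and a long platoon releases them in a self-sustained wave. Under (A1)–(A3), and on the time range of Theorem 2, the motion is Newell's model with explicit release times, up to errors of optimal order. The wave depends on controller parameters that do not appear in the equilibrium speed–spacing relation.

Three cases are not covered: frozen errors of both signs, non-concave speed gains, and the motion after time $\tau_n+\bar t$ when $\xi_n(\tau_n)<D_n$. In the last case, vehicles may stop with part of their error still stored, and determining that remainder is a natural next problem.

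## References

[1] D. Theodosis, A. Samii and N. Bekiaris-Liberis, "A Nonlinear CTH-Based Adaptive Cruise Controller With Safety and String Stability Guarantees", arXiv:2607.24228, 2026.

[2] P. A. Ioannou and C. C. Chien, "Autonomous Intelligent Cruise Control", *IEEE Transactions on Vehicular Technology*, 42, 657–672, 1993.

[3] J. Ploeg, N. van de Wouw and H. Nijmeijer, "$L_p$ String Stability of Cascaded Systems: Application to Vehicle Platooning", *IEEE Transactions on Control Systems Technology*, 22, 786–793, 2014.

[4] G. F. Newell, "A Simplified Car-Following Theory: A Lower Order Model", *Transportation Research Part B*, 36, 195–205, 2002.

[5] C. F. Daganzo, "In Traffic Flow, Cellular Automata = Kinematic Waves", *Transportation Research Part B*, 40, 396–403, 2006.

[6] M. Di Francesco and M. D. Rosini, "Rigorous Derivation of Nonlinear Scalar Conservation Laws from Follow-the-Leader Type Models via Many Particle Limit", *Archive for Rational Mechanics and Analysis*, 217, 831–871, 2015.

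[7] N. Forcadel and W. Salazar, "Homogenization of Second Order Discrete Model and Application to Traffic Flow", *Differential and Integral Equations*, 28, 1039–1068, 2015.

[8] P. Cardaliaguet and N. Forcadel, "From Heterogeneous Microscopic Traffic Flow Models to Macroscopic Models", arXiv:1907.02310, 2019.

[9] Z. Li, Q. Lin, F. Pu, S. Ahn, Y. Zhang, J. Jiang and Y. Zhou, "Unveiling Traffic Wave of Linear Adaptive Cruise Control: A Second-Order Macroscopic Traffic Flow Model", arXiv:2602.01506, 2026.

[10] W. Fickett, "Detonation in Miniature", *American Journal of Physics*, 47, 1050–1059, 1979.

[11] A. Majda, "A Qualitative Model for Dynamic Combustion", *SIAM Journal on Applied Mathematics*, 41, 70–93, 1981.

[12] M. R. Flynn, A. R. Kasimov, J.-C. Nave, R. R. Rosales and B. Seibold, "Self-Sustained Nonlinear Waves in Traffic Flow", *Physical Review E*, 79, 056113, 2009.

[13] J. A. Ward and R. E. Wilson, "Criteria for Convective Versus Absolute String Instability in Car-Following Models", *Proceedings of the Royal Society A*, 467, 2185–2208, 2011.

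[14] W. van Saarloos, "Front Propagation into Unstable States", *Physics Reports*, 386, 29–222, 2003.

[15] O. Diekmann, "Thresholds and Travelling Waves for the Geographical Spread of Infection", *Journal of Mathematical Biology*, 6, 109–130, 1978.

[16] M. Fang and O. Zeitouni, "Slowdown for Time Inhomogeneous Branching Brownian Motion", *Journal of Statistical Physics*, 149, 1–9, 2012.

[17] B. Mallein, "Maximal Displacement of a Branching Random Walk in Time-Inhomogeneous Environment", *Stochastic Processes and their Applications*, 125, 3958–4019, 2015.

[18] J. Nolen, J.-M. Roquejoffre and L. Ryzhik, "Power-Like Delay in Time Inhomogeneous Fisher-KPP Equations", *Communications in Partial Differential Equations*, 40, 475–505, 2015.

[19] A. A. Mogul'skii, "Small Deviations in a Space of Trajectories", *Theory of Probability and its Applications*, 19, 726–736, 1974.
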